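# BALANCING ATTENTION MASSES: A SHORTER PROOF OF THE THRESHOLD-MASS BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Threshold-Mass CROWN bounds a weighted sum of attention probabilities from below by an affine function of the scores. Its validity proof compares two groups of tokens by bounding each group's log-sum-exp separately. One bound uses a Hessian calculation, and the other uses exponential chords followed by a tangent of the logarithm. We prove the same theorem without either intermediate bound. The difference between the two log-sum-exp values is the score shift that gives the groups equal mass. Applying $e^z\ge 1+z$ to one side of this equality and chords to the other produces exactly the required affine function, in one line. The proof covers every row length, score box and permitted slope, and uses only single-variable calculus. We also rederive the $O(K\log K)$ computation of the bound.

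## 1 INTRODUCTION

A robustness certificate for a transformer depends on every inequality the verifier uses. The inequalities for attention deserve particular care, because softmax makes each probability depend on all scores in its row. Short proofs make them easier to audit.

Anonymous (2026) introduced Threshold-Mass CROWN, which sorts tokens by their objective coefficients and splits them at each threshold into a low group and a high group. The high group's probability is the sigmoid of its log-odds. The method replaces the log-odds by an affine lower bound, replaces the sigmoid by a line, and sums over thresholds. Their main result, Theorem 3.2, says that the sum is a lower bound on the whole score box.

The analytic work in that theorem is the bound on the log-odds. The original proof writes the log-odds as a difference of two logarithms and relaxes each one. We instead use the fact that the log-odds $d$ solves the **balance equation**

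$$\sum_{j\text{ low}}e^{s_j}=\sum_{j\text{ high}}e^{s_j-d}. \tag{1}$$

Both sides are sums of exponentials of linear expressions in $(s,d)$. Chords on the left and tangents on the right therefore give a linear inequality in $(s,d)$. Solving it for $d$ gives the affine function used by Threshold-Mass.

Section 3 states the construction and the results. Section 4 compares the two proofs. Appendix A contains the complete validity proof, and Appendix B treats the computation.

## 2 RELATED WORK

Our argument draws on three subjects: coefficient ordering, softmax relaxations, and inequalities for normalized exponentials.

**Coefficient ordering.** The construction and both theorems below are due to Anonymous (2026), whose proof is the only earlier one we know. We keep their threshold decomposition, their treatment of the sigmoid line and their use of cumulative sums, and we prove these steps again. Rezazadeh & Davoodi (2026) use the same ordering to minimize weighted softmax exactly over a box. Hong (2026) applies summation by parts to sorted attention masses under sparse perturbations.

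**Softmax relaxations.** CROWN composes linear bounds through a network (Zhang et al., 2018). Shi et al. (2020) bound the exponentials in softmax by tangents and chords. Wei et al. (2023) bound log-sum-exp by the logarithm of a sum of chords, and they linearize their nonlinear bounds by tangent planes. The original Threshold-Mass proof treats the low group in this way.

**Normalized exponentials.** Applying $e^z\ge1+z$ to suitably normalized terms is the device in Pólya's proof of the arithmetic–geometric mean inequality (Steele, 2004, Chapter 2). Keeping an unknown normalizer inside the exponent is standard in exponential-cone modeling (MOSEK ApS, n.d.), and Ataei (2026) uses it to certify attention. Our contribution is the observation that these devices, applied to (1), give the Threshold-Mass bound in a single step.

## 3 THRESHOLD-MASS: OBTAINING THE BOUND FROM A BALANCE EQUATION

We first define the problem and work through four tokens. We then give the general construction and its guarantees. All arithmetic is over the reals.

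### 3.1 THE LOCAL PROBLEM

**Problem statement.** Let $K\ge1$ and $c,\ell,u\in\mathbb R^K$ with $\ell\le u$. We seek an affine lower bound on $\mathcal B=[\ell,u]$ for

$$F_c(s)=\sum_{j=1}^K c_jp_j(s),\qquad p_j(s)=\frac{e^{s_j}}{\sum_i e^{s_i}}.$$

Relabel the tokens so that $c_1\le\dots\le c_K$, with ties in any order. For $1\le m<K$, define the coefficient gap and the log-odds of the high group by

$$\Delta c_m=c_{m+1}-c_m,\qquad d_m(s)=\log\frac{\sum_{j>m}e^{s_j}}{\sum_{j\le m}e^{s_j}}.$$

Write $\sigma(z)=1/(1+e^{-z})$.

### 3.2 BOUNDING THE LOG-ODDS OF ONE GROUP

**A four-token example.** Take four scores in $[-1,1]$ and $m=2$. The balance equation is $e^{s_1}+e^{s_2}=e^{s_3-d}+e^{s_4-d}$. Divide it by $2\cosh1$ and put $r=-\log\cosh1$. The chord $e^z\le\cosh1+z\sinh1$ on $[-1,1]$ and the tangent $e^z\ge1+z$ give

$$1+\tanh(1)\,\frac{s_1+s_2}{2}\ \ge\ \frac{e^{s_3+r-d}+e^{s_4+r-d}}{2}\ \ge\ 1+\frac{s_3+s_4}{2}+r-d.$$

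The outer terms are affine, so rearranging them gives an affine lower bound on $d$.

**The general formula.** Let $t=(\ell+u)/2$. The chord of the exponential over $[\ell_j,u_j]$ is $y_j+\alpha_j(s_j-t_j)$, where

$$y_j=\frac{e^{\ell_j}+e^{u_j}}2,\qquad \alpha_j=\frac{e^{u_j}-e^{\ell_j}}{u_j-\ell_j}.$$

If $\ell_j=u_j$, set $\alpha_j=e^{\ell_j}$. The chord is then exact at the only feasible score. Define

$$M_m=\sum_{j>m}e^{t_j},\qquad a_m(s)=\frac1{M_m}\sum_{j>m}e^{t_j}(s_j-t_j),$$

$$Y_m=\sum_{j\le m}y_j,\qquad b_m(s)=\frac1{Y_m}\sum_{j\le m}\alpha_j(s_j-t_j).$$

Threshold-Mass replaces $d_m$ by the affine function

$$\underline d_m(s)=\begin{cases}\log M_1+a_1(s)-s_1,&m=1,\\ \log M_m+a_m(s)-\log Y_m-b_m(s),&m\ge2.\end{cases}\tag{2}$$

This is the difference of the planes in equations (11) and (13) of Anonymous (2026), including their rule for a one-token low group. They multiply the exponentials by a common factor $e^{-\xi}$ for numerical stability. That factor cancels in the ratios and is restored in the logarithms, so we omit it.

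**Lemma 3.1** (Affine bound on the log-odds)**.** *For every $s\in\mathcal B$ and $1\le m<K$, we have $\underline d_m(s)\le d_m(s)$.*

Appendix A.1 proves the lemma by the calculation in the example.

### 3.3 COMBINING THE GROUPS

Each group also needs a sigmoid line. Put

$$D_m^-=\log\frac{\sum_{j>m}e^{\ell_j}}{\sum_{j\le m}e^{u_j}},\qquad D_m^+=\log\frac{\sum_{j>m}e^{u_j}}{\sum_{j\le m}e^{\ell_j}}.\tag{3}$$

Choose any slope $\lambda_m\in[0,1/4]$. Let $\mathcal Z_m$ consist of $D_m^-$, $D_m^+$ and any points $z$ between them with $\sigma(z)=(1\pm\sqrt{1-4\lambda_m})/2$. The intercept and the final bound are

$$\kappa_m=\min_{z\in\mathcal Z_m}\{\sigma(z)-\lambda_mz\},\qquad g_c(s)=c_1+\sum_{m=1}^{K-1}\Delta c_m\big(\lambda_m\underline d_m(s)+\kappa_m\big).\tag{4}$$

**Theorem 3.2** (Validity; Theorem 3.2 of Anonymous, 2026)**.** *For all $K\ge1$, $c\in\mathbb R^K$, finite $\ell\le u$ and slopes $\lambda_m\in[0,1/4]$,*

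$$g_c(s)\le F_c(s)\le-g_{-c}(s)\qquad\text{for all }s\in\mathcal B.$$

*Here $g_{-c}$ is the same construction applied to $-c$. For $K=1$, both bounds equal $c_1$. The interval $[D_m^-,D_m^+]$ is the exact range of $d_m$ on $\mathcal B$, and $\kappa_m$ is the largest intercept for which a line of slope $\lambda_m$ stays at or below $\sigma$ on that interval.*

The last sentence confirms that (4) uses the intercepts required by the original statement. Appendix A.2 gives the proof.

### 3.4 COMPUTING THE BOUND

Write $g_c(s)=A_c^\top s+B_c$. Because the groups are nested, these coefficients can be assembled without forming a vector for every threshold.

**Theorem 3.3** (Linear storage; Theorem 3.4 of Anonymous, 2026)**.** *Suppose a deterministic rule chooses each $\lambda_m$ from $(D_m^-,D_m^+,\underline d_m(t))$ in $O(1)$ operations. Then sorting and cumulative sums compute exactly the coefficients $A_c,B_c$ of (4) in $O(K\log K)$ operations and $O(K)$ storage, with elementary functions at unit cost.*

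The hypothesis includes selection from any fixed number of candidate lines with a fixed tie rule. Appendix B gives the formulas and the proof.

## 4 COMPARISON WITH THE ORIGINAL PROOF

The simplification is in the inequality $\underline d_m\le d_m$, which Anonymous (2026) obtains from their Lemma A.1. Table 1 lists what each argument uses.

Table 1: Ingredients of the two proofs of $\underline d_m\le d_m$.

| | Original proof | Balance equation |
|---|---|---|
| High group | Gradient and Hessian of log-sum-exp, a variance identity, and the first-order convexity inequality | $e^z\ge1+z$ |
| Low group | Chords, positivity of their sum, and monotonicity and a tangent of the logarithm | Chords |
| Convexity or concavity needed for | Multivariate log-sum-exp, $\exp$, $\log$ | $\exp$ |
| Intermediate log-sum-exp bounds | Two | None |
| Relaxation steps | Three | Two |

One could shorten the original proof by replacing its Hessian calculation with Jensen's inequality. That version would still have two intermediate bounds and three relaxation steps. The balance equation removes a step because $d$ sits inside the exponent, where the tangent that linearizes the high scores also linearizes $d$.

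Both log-sum-exp bounds are in fact special cases of Lemma 3.1. A one-token low group gives the tangent lower bound, and a one-token high group gives the upper bound.

## 5 LIMITATIONS

The original proof is already elementary, and our saving is confined to its analytic step. The telescoping sum and the intercept calculation follow the original reasoning. The bound itself is unchanged, so it certifies no additional properties. Like the original theorems, ours do not address floating-point error.

## 6 CONCLUSION

The Threshold-Mass bound on a group's log-odds is the solution of a linearized balance equation. Its validity follows from the tangent and the chord of the scalar exponential, with no separate analysis of log-sum-exp.

## REPRODUCIBILITY STATEMENT

Section 3 contains every definition used in the appendices. The proofs rely on no cited result and no numerical computation.

## REFERENCES

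Anonymous. Threshold-Mass CROWN: Bounding attention for transformer verification. Submission to ICLR 2027, 2026.

Masoud Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026.

Mingi Hong. Certifying multiple instance learning under sparse attention score perturbations. arXiv:2612.40613, 2026.

MOSEK ApS. *MOSEK Modeling Cookbook*, Chapter 5: Exponential cone optimization, n.d. URL https://docs.mosek.com/modeling-cookbook/expo.html.

Navid Rezazadeh and Arash Gholami Davoodi. Vertex-Softmax: Tight transformer verification via exact softmax optimization. arXiv:2605.10974, 2026.

Zhouxing Shi, Huan Zhang, Kai-Wei Chang, Minlie Huang, and Cho-Jui Hsieh. Robustness verification for transformers. In *International Conference on Learning Representations*, 2020.

J. Michael Steele. *The Cauchy–Schwarz Master Class*. Cambridge University Press, 2004.

Dennis Wei, Haoze Wu, Min Wu, Pin-Yu Chen, Clark Barrett, and Eitan Farchi. Convex bounds on the softmax function with applications to robustness verification. In *International Conference on Artificial Intelligence and Statistics*, pp. 6853–6878, 2023.

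Huan Zhang, Tsui-Wei Weng, Pin-Yu Chen, Cho-Jui Hsieh, and Luca Daniel. Efficient neural network robustness certification with general activation functions. In *Advances in Neural Information Processing Systems*, volume 31, 2018.

## A MATHEMATICAL PROOFS

We first bound the log-odds of one group and then sum over the groups.

### A.1 PROOF OF THE LOG-ODDS BOUND

*Proof of Lemma 3.1.* Fix $s\in\mathcal B$ and $m$, and write $d=d_m(s)$, $a=a_m(s)$ and $M=M_m$. Set $(Y,b)=(Y_m,b_m(s))$ if $m\ge2$, and $(Y,b)=(e^{s_1},0)$ if $m=1$. With $r=\log(M/Y)$, both cases of (2) read $\underline d_m(s)=r+a-b$. Now

$$\boxed{\;1+b\ \ge\ \frac1Y\sum_{j\le m}e^{s_j}\ =\ \sum_{j>m}\frac{e^{t_j}}{M}\,e^{s_j-t_j+r-d}\ \ge\ 1+a+r-d.\;}\tag{5}$$

The first step sums the chord bounds $e^{s_j}\le y_j+\alpha_j(s_j-t_j)$ when $m\ge2$, and is an equality when $m=1$. The second is the balance equation (1), which restates the definition of $d$, divided by $Y$. The third applies $e^z\ge1+z$ to each term and uses that the weights $e^{t_j}/M$ sum to one. Hence $d\ge r+a-b$. □

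### A.2 PROOF OF VALIDITY

*Proof of Theorem 3.2.* The continuous function $d_m$ increases in each high score and decreases in each low score, so its range on $\mathcal B$ is $[D_m^-,D_m^+]$. On this interval, $\sigma(z)-\lambda_mz$ attains its minimum at an endpoint or where its derivative $\sigma(z)(1-\sigma(z))-\lambda_m$ vanishes. These are the points of $\mathcal Z_m$. Thus $\kappa_m$ is the minimum over the interval, which is the largest valid intercept.

Since $c_j=c_1+\sum_{m<j}\Delta c_m$ and $\sum_{j>m}p_j(s)=\sigma(d_m(s))$, every $s\in\mathcal B$ satisfies

$$F_c(s)=c_1+\sum_{m=1}^{K-1}\Delta c_m\,\sigma(d_m(s))\ \ge\ c_1+\sum_{m=1}^{K-1}\Delta c_m\big(\lambda_md_m(s)+\kappa_m\big)\ \ge\ g_c(s).$$

Both inequalities use $\Delta c_m\ge0$, and the last also uses $\lambda_m\ge0$ and Lemma 3.1. For $K=1$, the sums are empty and $F_c=g_c=c_1$. The upper bound follows from $F_{-c}=-F_c$. □

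This completes the validity proof. Tied coefficients, zero-width intervals and the slopes $0$ and $1/4$ are all covered by the argument as written.

## B CUMULATIVE SUMS

We read the score coefficients from (2) and recover the constant from the value at the midpoint.

*Proof of Theorem 3.3.* For $K=1$, return $(0,c_1)$. Otherwise sort the tokens. Six cumulative sums give $M_m$, $Y_m$ and the four sums in (3) for all $m$. Since $a_m(t)=b_m(t)=0$, they also give

$$\underline d_1(t)=\log M_1-t_1,\qquad \underline d_m(t)=\log(M_m/Y_m)\quad(m\ge2).$$

The selection rule therefore receives the same inputs as in the direct construction, and each pair $(\lambda_m,\kappa_m)$ costs $O(1)$ operations.

Put $\gamma_m=\Delta c_m\lambda_m$. The score $s_j$ enters (2) through $a_m$ when $m<j$, through $b_m$ when $m\ge\max\{j,2\}$, and through $-s_1$ when $j=m=1$. Collecting these terms in (4), and then evaluating (4) at $t$, gives

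$$(A_c)_j=e^{t_j}\sum_{m<j}\frac{\gamma_m}{M_m}-\alpha_j\sum_{m=\max\{j,2\}}^{K-1}\frac{\gamma_m}{Y_m}-\gamma_1\mathbf 1_{\{j=1\}},\tag{6}$$

$$B_c=c_1+\sum_{m=1}^{K-1}\Delta c_m\big(\lambda_m\underline d_m(t)+\kappa_m\big)-A_c^\top t.\tag{7}$$

Two more cumulative sums evaluate (6) for all $j$. Sorting costs $O(K\log K)$ operations. All remaining steps, including undoing the sort, take $O(K)$ operations, and the total storage is $O(K)$. □

Equation (6) is equation (34) of Anonymous (2026). Their equation (35) obtains the same constant as $B_c=g_c(0)$. Evaluating at zero needs the two further cumulative sums $\sum_{j>m}e^{t_j}t_j$ and $\sum_{j\le m}\alpha_jt_j$, so their scan returns the same pair within the same cost bounds.
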